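# The Price of Peak Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peak elimination restricts the rewriting of a goal so that no downward step follows an upward one. Superposition ensures that no ground consequence is lost, but not that its derivation stays short. We bound the increase for ground goals, counting shared subterms once and rewriting one occurrence per step. For every simplification ordering that is total on ground terms, the shortest peak-free derivation is at most doubly exponential in the size of the original. For Knuth–Bendix orderings with bounded positive weights it is at most singly exponential. Conversely, two fixed equations force an exponential increase under every ordering of either kind. Finally, we give a weaker form of peak elimination that never increases the number of inferences.

## 1 Introduction

Saturation provers apply induction only to clauses they have derived, and superposition is designed to derive few clauses. Hajdu, Kovács and Rawson [4] therefore extend the superposition calculus $\mathbf{Sup}$ with the rule
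$$\frac{C[l\theta]\qquad l\simeq r}{C[r\theta]}\ (\mathtt{Rw}),$$
which may rewrite *downward* ($l\theta\succ r\theta$) or *upward* ($l\theta\prec r\theta$). The resulting calculus $\mathbf{ReC}$ reaches the same clause in many ways. Its refinement $\mathbf{ReC}_\vee$ forbids *peaks*, that is, upward rewrites followed by downward ones. By [4, Theorem 2], the forbidden rewrites can be simulated once superposition has supplied further equations.

**Challenge.** How long is this simulation? Its existence is proved by well-founded induction on $\succ$, which gives no estimate. Length matters in practice, since the experiments of [4] stop rewriting at depth three. Two effects suggest that the increase could be enormous:

(i) Removing a peak below a repeated variable copies rewrite steps, and the copies form new peaks.

(ii) The only evident limit on this process is the ordering. Lexicographic path orderings (LPO) admit rewrite sequences whose length is not primitive recursive [9].

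**Contributions.** We measure a rewrite sequence between ground terms by a size $n$ that bounds its steps, its arities and the distinct subterms of its end points and equation instances. As in [4], each inference replaces one occurrence of a term.

1. We give two equations for which peak elimination forces $2^{\Omega(n)}$ rewrites, whatever the ordering and however many superpositions are performed (Section 4.1).
2. We prove that $2^{2^{O(n^2\log n)}}$ inferences always suffice, independently of the ordering (Section 4.2). This is our main result. The bound drops to $2^{O(n^2\log n)}$ for Knuth–Bendix orderings (KBO) with bounded positive weights, and for equations without overlaps.
3. We show that the increase disappears if peaks below repeated variables are retained (Section 5).

The upper bounds assert that a short derivation exists. They do not bound proof search, and they assume that no simplification is forced. For general orderings, we leave open whether the second exponential is necessary.

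## 2 Motivating Example

Let $E_0$ consist of the equations
$$f(x,x,y)\simeq f(x,y,y)\quad(1)\qquad\qquad f(a,a,y)\simeq a\quad(2)$$
and, with a unary symbol $q$, define for $j\ge1$
$$u_0=a,\qquad u_j=f(u_{j-1},u_{j-1},z_j),\qquad z_1=q(a),\qquad z_{j+1}=f(z_j,q(z_j),z_j).$$
By induction on $j$, every simplification ordering has $z_j\succ u_{j-1}$.

Equation (2) rewrites $u_1$ to $a$. For $j\geq 2$, we rewrite $u_j$ to $a$ as follows:

- rewrite $u_j$ upward with (1), obtaining $f(u_{j-1},z_j,z_j)$;
- treat the first argument recursively, obtaining $f(a,z_j,z_j)$;
- rewrite downward with (1) and then (2), obtaining $f(a,a,z_j)$ and then $a$.

This takes $3j-2$ steps, because each upward step removes one of two identical subproblems. Without peaks, both copies must be treated. For $j=10$, the 28 steps become at least 1023. The example raises two questions:

**(C1)** How much worse can peak elimination become when the equations overlap in more complicated ways (Section 4)?

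**(C2)** Which peaks can be forbidden at no cost (Section 5)?

## 3 Theoretical Background

We write $|t|$ for the number of symbol occurrences in a term $t$. Throughout, $\succ$ is a *simplification ordering*: it is well-founded, stable under substitutions and contexts, total on ground terms, and has the subterm property. Equations are unordered, and most general unifiers are idempotent.

On unit equations, the superposition rule of [4] is
$$\frac{s[u]\simeq t\qquad l\simeq r}{(s[r]\simeq t)\theta}\ (\mathtt{Sup}),$$
where the premises share no variables, $u$ is not a variable, $\theta=\mathrm{mgu}(u,l)$, $r\theta\not\succeq l\theta$ and $t\theta\not\succeq s[u]\theta$. The rule $\mathtt{Rw}_\downarrow$ is $\mathtt{Rw}$ restricted to $l\theta\not\preceq r\theta$.

**Definition 1 (Conversion).** A *conversion* over a set of equations $E$ is a sequence of ground terms $s=t_0,\dots,t_k=t$. Each step replaces one occurrence of some $l\sigma$ by $r\sigma\neq l\sigma$, where $l\simeq r\in E$. The *depth* of the conversion is $k$. Its *size* is the least $n\ge\max(k,2)$ such that $s$, $t$ and all the terms $l\sigma,r\sigma$ together have at most $n$ distinct subterms, and their symbols have arity at most $n$.

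**Definition 2 (Valley proof).** A *valley* is a conversion in which all downward steps precede all upward steps. A *valley proof* from $E$ is a sequence of $\mathtt{Sup}$ inferences from $E$, followed by a valley over $E$ and the derived equations. Its *length* counts both superpositions and rewrites.

A ground clause is rewritten term by term. Given a valley for each term, performing all downward parts first yields a $\mathbf{ReC}_\vee$ derivation. We therefore state our results for terms. The calculus $\mathbf{ReC}_\vee$ may also apply $\mathtt{Rw}_\downarrow$ to the equations themselves. Our lower bound allows this, and our upper bounds do not use it.

A set $R$ of ground rules $l\to r$ with $l\succ r$ is *left-reduced* if no left-hand side occurs in that of another rule. Such a system terminates and has no critical pairs. Hence every ground term $t$ has a unique normal form $t{\downarrow}$, and two terms are equivalent modulo $R$ exactly when their normal forms agree.

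## 4 The Length of Peak-Free Derivations

### 4.1 A Lower Bound for Every Ordering

**Theorem 1 (Lower bound).** Let $j\ge1$. There is a conversion over $E_0$ between $u_j$ and $a$ of depth $3j-2$ and size at most $6j$. For every simplification ordering, every valley between these terms has depth at least $2^j-1$. This holds even if the valley may use all equations derivable from $E_0$ by $\mathtt{Sup}$ and $\mathtt{Rw}_\downarrow$.

The proof is in Appendix A. Read from $a$ to $u_j$, all steps of such a valley are upward rewrites. Thus $\mathbf{ReC}_\vee$ may need an exponentially larger depth limit than $\mathbf{ReC}$ to reach the same clause.

The term $u_j$ is small only with sharing. Under LPO, the familiar duplication phenomenon gives a similar gap with small trees.

**Example 1.** The LPO with $h\gg g\gg p\gg a$ orients
$$h(0)\simeq a,\qquad h(\mathsf s(x))\simeq p(h(x),h(x)),\qquad g(y)\simeq p(y,y),\qquad p(a,a)\simeq a$$
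from left to right. The rules $\mathtt{Sup}$ and $\mathtt{Rw}_\downarrow$ derive only trivial equations $t\simeq t$. Folding the two recursive calls into $g$ converts $h(\mathsf s^j(0))$ to $a$ in $4j+1$ steps. A valley must evaluate both calls at every level, so it has at least $2^j$ steps. ∎

### 4.2 An Upper Bound for Every Ordering

**Theorem 2 (Upper bound).** Let $\succ$ be any simplification ordering, and suppose that $s$ and $t$ have a conversion of size $n$ over $E$. Then they have a valley proof from $E$ of length at most

(a) $2^{2^{O(n^2\log n)}}$ in general;

(b) $w^{n+1}\,2^{O(n^2\log n)}$ if $\succ$ is a KBO with all symbol weights in $\{1,\dots,w\}$;

(c) $2^{O(n^2\log n)}$ if every $\mathtt{Sup}$ inference from $E$ has a trivial conclusion.

The implied constants are absolute.

Following Plaisted and Sattler-Klein [7], we complete the ground instances used in the conversion and lift the completion. The obstacle is that $\mathtt{Sup}$ cannot rewrite the smaller side of an equation.

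**Example 2.** Take $f(x)\simeq g(h(x))$ and $h(a)\simeq c$, with the LPO given by $f\gg g\gg h\gg c$. Ground completion would simplify $f(a)\to g(h(a))$ to $f(a)\to g(c)$. Neither $\mathtt{Sup}$ nor $\mathtt{Rw}_\downarrow$ derives this equation. ∎

Right-hand sides therefore stay unreduced. They are copied into other equations, and may later become left-hand sides. We let them grow, and instead control the order in which equations are processed.

An *instance* is an equation together with a ground substitution for its variables. We identify it with the ground equation it denotes. Our procedure maintains a list $R$ of instances, used as rules and sorted by increasing left-hand side, and a list $Q$ of pending instances. Initially $R$ is empty and $Q$ contains the instances used in the conversion. While $Q$ is nonempty, we perform the following *round*.

1. Remove the first instance $u\simeq v$ from $Q$. If $u{\downarrow}=v{\downarrow}$ with respect to $R$, the round ends.
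2. Replace every value of its substitution by its normal form. This needs no inference.
3. While the larger side is reducible, apply one leftmost-innermost $R$-step to it. Which side is larger may change along the way.
4. Let $l\to r$ be the result. Move the rules of $R$ with left-hand side greater than $l$ to the front of $Q$, keeping their order. Append $l\to r$ to $R$.

Call a rule of $R$ *reduced* if every value of its substitution, other than its left-hand side, is $R$-irreducible. The first lemma shows that step 3 consists of superpositions.

**Lemma 1 (Lifting).** Let $u\simeq v$ be an instance with $u\succ v$ and an $R$-irreducible substitution. If a reduced rule of $R$ rewrites $u$ to $u'$, then one $\mathtt{Sup}$ inference yields an instance $u'\simeq v$ with an $R$-irreducible substitution.

Step 4 is arranged so that an unreduced side is examined only after the equations that explain it have been processed. We make this precise as follows.

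**Definition 3 (Narrow list).** Let $U$ be a subterm-closed set of at most $n$ ground terms over the symbols of the conversion. A term is *covered* modulo a set of ground equations if it is equivalent to a member of $U$ modulo those equations. A list $e_1,\dots,e_m$ of ground equations is *narrow for $U$* if both sides of each $e_i$ are covered modulo $e_1,\dots,e_{i-1}$.

Put $F=n^n$. A member of such a set $U$ has at most $n$ levels, and so at most $F$ symbol occurrences.

**Lemma 2 (Covered terms).** Let $R$ be left-reduced and narrow for $U$, and let
$$U'=\{f(u_1{\downarrow},\dots,u_m{\downarrow}) : f(u_1,\dots,u_m)\in U\}.$$
Then, modulo $R$:

(a) subterms of covered terms are covered;

(b) every covered term with irreducible arguments belongs to $U'$;

(c) $U'$ is subterm-closed, has at most $n$ members, and contains an equivalent of each member of $U$.

**Lemma 3 (Normalisation).** Let $R$ be left-reduced with at most $n$ rules. Suppose that the ground term $u$ and all right-hand sides have at most $S$ symbol occurrences. Then leftmost-innermost normalisation of $u$ takes at most $(S+1)^{n+1}$ steps. If $R$ is narrow and $u$ is covered modulo $R$, every intermediate term has at most $(n+1)FS$ symbol occurrences.

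**Lemma 4 (Invariants).** Before and after every round:

(a) $R$ is sorted and left-reduced, and its rules are reduced;

(b) the concatenation $RQ$ has at most $n$ entries and generates the same congruence as the initial instances;

(c) $RQ$ is narrow for some $U$ that covers, modulo $RQ$, all subterms counted in Definition 1.

**Lemma 5 (Rounds).** At most $M=2^n n^{n(n+1)}$ rounds reach step 4, and at most $n$ rounds end at step 1.

Thus there are at most exponentially many rounds, and each enlarges terms by at most an exponential factor. This gives Theorem 2(a). Under the assumptions of (b) or (c), the enlargements cannot accumulate. Appendix B contains the proofs.

The same procedure bounds refutations, including those with conditional equations.

**Corollary 1 (Horn refutations).** Let a set of equational Horn clauses have an unsatisfiable set of ground instances with at most $n\geq2$ literal occurrences, at most $n$ distinct subterms, and arities at most $n$. Suppose that a negative literal is selected in every clause that has one. Then the clauses have a $\mathbf{Sup}$ refutation within the bound of Theorem 2(a), and within that of Theorem 2(b) for the KBOs specified there.

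## 5 Peak Elimination without Overhead

We now address (C2). The two steps of a peak each use an equation $l\simeq r$ whose larger side $l\sigma$ occurs in the middle term.

**Definition 4 (Copying peak).** A peak is *copying* if one of its steps takes place at or below an occurrence of a variable $x$ in the side $l$ of the other step, and $x$ occurs more than once in that $l$ or more than once in the corresponding $r$.

For $j\ge2$, the conversion of Section 2 has exactly one peak. It is copying, because its downward step happens at the variable $x$ of equation (1).

Let $\mathbf{ReC}_\vee^{c}$ consist of $\mathbf{Sup}$ and the rule $\mathtt{Rw}$ on ground clauses, where a downward rewrite may directly follow an upward one only if they form a copying peak. To check this condition, a clause needs to record only its most recent rewrite.

**Theorem 3 ($\mathbf{ReC}_\vee^{c}$ preserves length).** Suppose that $s$ and $t$ have a conversion of depth $k$ over $E$. Then, after some number $m\le k$ of $\mathtt{Sup}$ inferences, they have a conversion of depth at most $k-m$ in which every peak is copying. If no side of an equation in $E$ repeats a variable, this conversion is a valley.

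The proof is in Appendix C. In contrast to $\mathbf{ReC}_\vee$, the calculus $\mathbf{ReC}_\vee^{c}$ therefore reaches every ground rewrite of a goal within the same depth limit as $\mathbf{ReC}$.

## 6 Related Work and Conclusion

The calculi and the qualitative simulation theorem are due to Hajdu, Kovács and Rawson [4]. The closest quantitative work is by Plaisted and Sattler-Klein [7]. They complete ground systems in polynomially many steps on shared terms, and derive bounds on non-ground critical pair proofs that depend on the inference steps allowed.

Our addition is the narrowness invariant, which controls right-hand sides that may not be rewritten. We know of no earlier elementary bound for the unmodified $\mathtt{Sup}$ rule under every simplification ordering. We have not compared our results with the non-ground theorems of [7] one by one, so there may be overlap, particularly in the special cases.

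Several ingredients are standard. Lemma 1 is the usual lifting argument for irreducible substitutions [2]. Lemma 2 rests on the basic facts of congruence closure and ground completion [3, 6, 8]. The transformations behind Theorem 3 are those of unfailing completion [1], and its linear case is folklore.

Ketema and Simonsen [5] study valleys in a fixed confluent system to which no equations are added. There, valley lengths can outgrow any given computable function. Theorem 2 gives a uniform bound when superposition may add equations.

For KBO with bounded positive weights, the worst-case price of peak elimination is exponential, up to a polynomial in the exponent. For arbitrary orderings, we have not closed the gap between one and two exponentials. Our lower bounds also do not cover rules that rewrite all copies of a term at once. Evaluating $\mathbf{ReC}_\vee^{c}$ in a prover remains future work.

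## Appendix A

### Proof of Theorem 1

Section 2 gives the conversion. The subterms counted in Definition 1 are among the $u_i$ for $0\le i\le j$, the $q(z_i)$ for $1\le i<j$, and the terms
$$z_i,\quad f(u_{i-1},z_i,z_i),\quad f(a,z_i,z_i),\quad f(a,a,z_i)\qquad(1\le i\le j).$$
There are at most $6j$ of these.

Call two ground terms *root-equivalent* if they are connected by $E_0$-steps at the root. The classes of this relation are:

- $\{a\}\cup\{f(a,a,t),\,f(a,t,t): t\text{ ground}\}$, whose least member is $a$;
- the sets $\{f(s,s,t),f(s,t,t)\}$ with $s\neq a$;
- singletons.

Call an equation *flat* if it has three properties:

- each side is $a$ or $f(p_1,p_2,p_3)$, where each $p_i$ is $a$ or a variable;
- if both sides have root $f$, they contain the same variables;
- the two sides of every ground instance are root-equivalent.

The equations of $E_0$ are flat. Consider a $\mathtt{Sup}$ or $\mathtt{Rw}_\downarrow$ inference between flat equations that replaces $l\theta$ by $r\theta$.

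Suppose that $l=a$. Instantiating all variables by $q(a)$ shows that $r$ is $a$ or has first argument $a$. Then $r\theta\succeq l\theta$, which both rules forbid.

Hence $l$ has root $f$, and the inference replaces an entire side. All variables of $r$ occur in $l$, and $\theta$ maps the variables involved to variables or $a$. The conclusion therefore has the first two properties. It has the third by transitivity. Thus all derivable equations are flat.

Consequently, every step of a valley replaces a subterm by a root-equivalent one. No downward step applies to $a$. None applies to any $z_i$ either, since its subterms other than $a$ form singleton classes. A valley from $u_j$ to $a$ is therefore a sequence of downward steps. Let $d_j$ be its least possible depth, with $d_0=0$.

For $j\ge1$, such a sequence contains a root step. Just before the first one, the term is $f(s,t,z_j)$, where $s$ and $t$ are reducts of $u_{j-1}$. Since $t\preceq u_{j-1}\prec z_j$, a root step requires $s=t$. If $s\ne a$, the only other member of the class is the larger term $f(s,z_j,z_j)$. So $s=t=a$. This gives $d_j\ge 2d_{j-1}+1$, and hence $d_j\ge2^j-1$. ∎

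## Appendix B

### Proof of Lemma 1

Let the instance be $(u_0\simeq v_0,\sigma)$. Let the rule $l\to r$ be $(l_0\simeq r_0,\tau)$, with variables renamed apart. Since $\sigma$ is irreducible, the rewritten position $p$ is a non-variable position of $u_0$.

The substitution $\gamma=\sigma\cup\tau$ unifies $u_0|_p$ and $l_0$. Their most general unifier $\theta$ satisfies $\theta\gamma=\gamma$ and introduces no new variables. The ordering conditions of $\mathtt{Sup}$ hold, since otherwise applying $\gamma$ would give $r\succeq l$ or $v\succeq u$. The conclusion $(u_0[r_0]_p\simeq v_0)\theta$ has the $\gamma$-instance $u'\simeq v$.

All values of $\gamma$ are irreducible, except possibly a value $z\tau=l$. In that case $l_0=z$, because neither $r$ nor a proper subterm of $l$ contains $l$. Then $z\theta$ is not a variable, so by idempotence $z$ does not occur in the conclusion. ∎

### Proof of Lemma 2

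Write $\sim$ for equivalence modulo $R$. Replace each side in the list $R$ by a member of $U$ that is equivalent to it modulo the preceding entries. By induction along the list, this does not change the congruence generated by any prefix. So $\sim$ is generated by equations between members of $U$.

Let $P$ be the set of terms $f(t_1,\dots,t_m)$ for which some $f(u_1,\dots,u_m)\in U$ satisfies $t_i\sim u_i$ for all $i$. Clearly $U\subseteq P$. A step with a generating equation, in either direction, preserves membership in $P$: at the root it produces a member of $U$, and below the root it preserves the classes of the arguments. Hence every covered term lies in $P$.

Part (a) follows because $u_i\in U$. Part (b) follows because an irreducible $t_i$ equals $u_i{\downarrow}$. For (c), each argument $u_i{\downarrow}$ of a member of $U'$ is covered and irreducible, so it belongs to $U'$ by (b). The other claims in (c) are immediate from the definition of $U'$. ∎

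### Proof of Lemma 3

Number the rules by increasing left-hand side. We prove the following for every ground term $u$ whose normalisation uses only the first $i$ rules:

- it takes at most $|u|(S+1)^i$ steps;
- under the covering assumptions, every intermediate term has at most $F(|u|+iS)$ symbol occurrences.

The lemma follows because $i\le n$. We use induction on $i$, with an inner induction on $u=f(u_1,\dots,u_m)$. The case $i=0$ is trivial.

First the arguments are normalised in turn. This takes at most $(|u|-1)(S+1)^i$ steps. Under the covering assumptions, Lemma 2 shows that the arguments are covered and that each finished argument has at most $F$ symbol occurrences. The argument $u_h$ in progress has at most $F(|u_h|+iS)$, and the later ones are unchanged. The total is at most $F(|u|+iS)$.

The resulting term is either irreducible or the left-hand side of a rule $l\to r$ among the first $i$. In the second case, since $r\prec l$, normalising $r$ uses only the first $i-1$ rules. The remaining steps number at most $1+S(S+1)^{i-1}\le(S+1)^i$. If $u$ is covered then so is $r$, and the remaining terms have at most $F(S+(i-1)S)=FiS$ symbol occurrences. ∎

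### Proof of Lemma 4

Initially, take for $U$ the subterms counted in Definition 1. A round that ends at step 1 deletes a consequence of $R$, which preserves all three claims.

Consider any other round. Let $R$ be the system at its start, and split it as $R=R_<R_>$ by comparing left-hand sides with $l$. None of them equals $l$, because $l$ is $R$-irreducible. Also $l\succ r$, since the two sides have different normal forms. With $Q_0$ the untouched part of $Q$, the new concatenated list is
$$R_<,\quad l\to r,\quad R_>,\quad Q_0 .$$

(a) The new system $R_<,\,l\to r$ is sorted. It is left-reduced, because $l$ is $R$-irreducible and cannot occur in a smaller term. By step 2 and Lemma 1, the substitution of the new rule is $R$-irreducible. In each rule of the new system, a substitution value other than the left-hand side is therefore $R$-irreducible and smaller than $l$. It is thus irreducible in the new system.

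(b) The terms $l$ and $r$ are $R$-reducts of $u$ and $v$, in some order. So $R$ together with $l\to r$ generates the same congruence as $R$ together with $u\simeq v$. The number of entries is unchanged.

(c) The prefix $R$ of the old list is narrow for $U$. Take $U'$ from Lemma 2.

Let $l'\to r'$ be a rule of $R$ or the new rule. Both sides are covered by $U$ modulo $R$, and the arguments of $l'$ are $R$-irreducible. By Lemma 2(b), $l'\in U'$ and $r'{\downarrow}\in U'$. Normalising $r'$ uses only rules whose left-hand sides are at most $r'$, and hence smaller than $l'$. These precede $l'\to r'$ in the new list. So both sides are covered by $U'$ modulo the preceding entries.

For an entry of $Q_0$, the preceding entries generate the same congruence as before. This congruence contains $R$, so by Lemma 2(c) every term covered by $U$ is covered by $U'$. The same argument, applied to the whole list, covers the initial subterms. ∎

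### Proof of Lemma 5

A round that ends at step 1 shortens $RQ$, so there are at most $n$ such rounds. They leave the set $L$ of left-hand sides of $R$ unchanged.

Any other round replaces $L$ by $L'=\{l'\in L: l'\prec l\}\cup\{l\}$, where $l\notin L$. The least term on which $L$ and $L'$ differ belongs to $L'$. Thus $L$ increases strictly in the lexicographic order of characteristic functions, and no set occurs twice.

By the proof of Lemma 4(c), $L'$ is a subset of a subterm-closed set $U'$ of at most $n$ terms. Such a set $U'$ can be described by $n$ entries, with repetition allowed. Each entry consists of one of at most $n$ symbols and at most $n$ pointers to entries. There are therefore at most $n^{n(n+1)}$ choices of $U'$, each with at most $2^n$ subsets. ∎

### Proof of Theorem 2

By Lemma 5 the procedure stops. Then $Q$ is empty, so Lemma 4 gives $s{\downarrow}=t{\downarrow}$. The two normalisation sequences form a valley. By Lemma 1, all its steps are instances of equations in $E$ or derived by $\mathtt{Sup}$.

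Suppose that $B\geq F$ bounds $|u|$ for every side $u$ arising in the procedure. In step 3, each side follows its own leftmost-innermost normalisation sequence. By Lemma 3, a round therefore makes at most $2(B+1)^{n+1}$ inferences. Since $|s|,|t|\le F$, the same bound holds for the final valley. The total length is at most
$$2(M+1)(B+1)^{n+1},\qquad\text{where } M=2^{O(n^2\log n)}.$$
It remains to choose $B$.

(a) Suppose that all sides in $RQ$ have at most $S$ symbol occurrences at the start of a round. The substitution values of the chosen instance are subterms of covered terms. By Lemma 2, their normal forms have at most $F$ symbol occurrences. After step 2, the two sides are still covered and have at most $FS$ symbol occurrences. By Lemma 3, they have at most $(n+1)F^2S$ throughout step 3. We may therefore take
$$B=F^2\bigl((n+1)F^2\bigr)^M=2^{2^{O(n^2\log n)}}.$$

(b) Steps 2 and 3 only rewrite downward, so every side is at most some initial side in the ordering. An initial side has weight at most $wF$. Since all weights are positive, we may take $B=wF$.

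(c) The first inference made in step 3 would have premises in $E$ and a conclusion with two different sides. So step 3 makes no inference. Every side then arises from a side of an initially used equation, which has at most $F$ symbol occurrences, by substituting terms with at most $F$ symbol occurrences. We may take $B=F^2$. ∎

### Proof of Corollary 1

Start with $R$ and $Q$ empty, and let $U$ be the set of subterms of the given ground clauses. Whenever $Q$ is empty, one of these clauses is false in the term algebra modulo $R$. Each of its negative literals has sides with equal normal forms. Its positive literal, if there is one, does not.

Normalise the substitution of this clause. If the sides of its selected literal differ, make a leftmost-innermost step on the larger side. The proof of Lemma 1 applies unchanged, with the other literals carried along. If the sides are identical, apply equality resolution, which also keeps the substitution irreducible.

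Repeating this yields either the empty clause or a unit instance whose sides are reducts of the original positive literal. In the second case, put that instance into $Q$ and resume the rounds. By Lemma 4(c), its sides are covered modulo $R$. They have at most $F^2$ symbol occurrences, and at most $wF$ in the KBO case.

Lemmas 4 and 5 continue to hold, with Lemma 4(b) referring to all instances inserted so far. The congruence only grows, so each ground clause is used at most once. By Lemma 3, removing the negative literals adds at most $2n(B+1)^{n+1}+n$ inferences in total. ∎

## Appendix C

### Proof of Theorem 3

Take a peak $t_1\prec t_2\succ t_3$ that is not copying. Let its two steps use $l_1\simeq r_1$ and $l_2\simeq r_2$, with $t_2|_{p_i}=l_i\sigma_i\succ r_i\sigma_i$ for $i=1,2$. By symmetry, assume that $p_1$ and $p_2$ are parallel or that $p_1$ is at or above $p_2$. There are three cases.

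(i) *The positions are parallel.* Exchange the two steps. The new middle term is smaller than $t_2$.

(ii) *The position $p_2$ is at or below an occurrence of a variable $x$ of $l_1$.* Since the peak is not copying, $x$ occurs once in $l_1$ and at most once in $r_1$. Obtain $\sigma'$ from $\sigma_1$ by performing the second step inside $x\sigma_1$. Then $t_3=t_2[l_1\sigma']_{p_1}$. At most one downward step leads from $t_1$ to $t'=t_2[r_1\sigma']_{p_1}$, and at most one step with $l_1\simeq r_1$ leads from $t'$ to $t_3$. Moreover, $t'\preceq t_1\prec t_2$.

(iii) *The position $p_2$ is at a non-variable position of $l_1$.* Superpose $l_2\simeq r_2$ into $l_1\simeq r_1$ there. The ordering conditions hold because $l_i\sigma_i\succ r_i\sigma_i$. An instance of the conclusion connects $t_1$ and $t_3$ in at most one step.

In each case, discard steps that leave the term unchanged. The multiset of terms in the conversion decreases, so the process terminates with only copying peaks. The depth never increases, and each superposition reduces it by at least one. This proves the first claim.

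For the second claim, suppose that all sides in $E$ are linear, that is, repeat no variable. A most general unifier of two variable-disjoint linear terms sends the variables of either term to linear, pairwise variable-disjoint terms. In a $\mathtt{Sup}$ inference, $t\theta$ and $r\theta$ are therefore linear. The context of $u$ in $s$ is unchanged by $\theta$ and shares no variable with $r\theta$. Hence all derived equations have linear sides, and no copying peak exists. ∎
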